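# The Price of Fixing the Sample in Active Statistical Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Poisson Sampling (CPS) makes two commitments before it sees a label: how many units to label, and which ones. A sequential procedure makes neither. We determine the worst-case cost of each commitment against all sequential procedures, including biased and nonlinear ones.

Suppose that the set of plausible prediction errors is closed under correcting errors. Then fixing the number of labels costs only a universal constant factor. If the set is also closed under sign changes, fixing the units costs a power $3/2$: one CPS sample of $n^{3/2}$ units has at most $1.57+o(1)$ times the minimax mean squared error of $n$ sequential labels. We find the exact limiting ratio at $tn^{3/2}$ labels for every $t\ge1$, and show that $o(\sqrt n)$ rounds of labeling cannot guarantee a better one. With $K$ candidate uncertainty scores, however, two CPS samples suffice up to a logarithmic factor in $K$. Finally, if exact unbiasedness is required, three labels on average can outperform any given hard budget.

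## 1 Introduction

A hospital wants to measure the error of a diagnostic model and can afford a thousand expert reviews. It could send out all the cases at once. It could also review a few, follow up where mistakes appear, and stop when satisfied. The first plan is much easier to run. How much accuracy does it give up?

Active statistical inference uses a predictor both to choose the labeled units and to reduce the variance of the estimate (Zrnic and Candès, 2024). Skalnes and Oberst (2026) replace its Poisson Sampling (PS) step with CPS. They prove that, at the same inclusion probabilities, the asymptotic variance never increases, and conclude that a random sample size is dispensable. They also observe that poor weights can make CPS lose to uniform sampling, and leave the choice of weights to judgment.

Their comparison has a single competitor, and that competitor does not look at the labels. But the best reason to leave a sample open is that labels reveal where the predictor fails. We therefore compare fixed samples with every sequential procedure.

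Some assumption is necessary (Remark 1). Ours is that a guarantee should continue to hold when some of the predictor's mistakes are corrected. We need no convexity, overlap, moment condition, or bound on the population size. We show the following.

- **Fixing the units costs a power $3/2$** on sign-symmetric classes. We compute the exact worst-case trade-off between labels and error, and CPS attains it (Theorem 1).
- **Fixing the size costs a constant**, for means and for estimating equations (Theorem 2). Under exact unbiasedness the cost is unbounded (Theorem 3).
- **One pilot sample suffices to choose among $K$ uncertainty scores**, at a cost logarithmic in $K$ (Theorem 4).

The weights in Theorem 1 have a simple form. Take any sequential procedure, record how often it would label each unit if the predictor were perfect, and scale up these probabilities.

## 2 Related Work

On the sampling side, Godambe and Joshi (1965) bound the model-averaged variance of unbiased estimators, and Yue and Vance (2026) give an adaptive version. Bickel and Lehmann (1981) prove minimaxity of the sample mean. These results do not address uncertainty about where the errors lie. That uncertainty motivates adaptive cluster sampling (Thompson, 1990) and robust weights (Li et al., 2025). Wu et al. (2026) compare a particular sequential method with batch active inference when both know the error magnitudes.

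The closest results come from information-based complexity. Novak (1996) asked whether adaptivity helps randomized algorithms for linear problems. Heinrich (2024) showed that it does for mean computation: on certain mixed-norm balls, the error improves by $n^{1/4}$ up to logarithms. Krieg et al. (2024) bound the gain on convex classes when arbitrary linear measurements are allowed, and identify point evaluations as a main open case. Heinrich's balls are among our classes. To our knowledge, neither an upper bound covering all such classes nor a sharp constant was known.

We borrow several ideas. Running an algorithm on the zero input goes back to Bakhvalov (1971), and our one-round lower bound builds on Heinrich's blocks. Lemma 2 combines the Godambe–Joshi argument with the van Trees inequality (Gill and Levit, 1995). Theorem 2 uses proportional betting in the spirit of Kelly (1956), and Theorem 3 uses inverse sampling (Haldane, 1945). Pointer chasing and one-time pads are standard devices in complexity theory.

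## 3 A Primer on Sequential Sampling

There are $N$ units, with known predictions $f(x_i)$ and unknown residuals $w_i=y_i-f(x_i)$. Estimating the population mean is equivalent to estimating $T(w)=\sum_iw_i$. We write $w_A$ for the vector equal to $w$ on $A$ and to zero elsewhere.

**Definition 1 (Procedure).** A procedure draws a random seed, labels units one at a time, and outputs an estimate $\hat T$. Each choice, including when to stop, may depend on the seed and the residuals seen so far. The labeled set is $S$. An *$r$-round* procedure labels $r$ batches, each determined by the seed and the earlier batches.

We repeatedly use two facts about a fixed seed. Changing unlabeled residuals does not change the run. Whether and when unit $i$ is labeled does not depend on $w_i$.

**Definition 2 (Hereditary Class).** A nonempty class $\mathcal W\subseteq\mathbb R^N$ is *hereditary* if $w\in\mathcal W$ implies $w_A\in\mathcal W$ for every $A$. It is *symmetric* if it is closed under changing the sign of any coordinate.

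The main example is a *score class*. Given uncertainty scores $u^1,\dots,u^K\in[0,\infty)^N$, it contains every $w$ such that $|w|\le u^k$ coordinatewise for some $k$. Weighted $\ell_p$ balls, mixed-norm balls, and sparsity classes are also symmetric and hereditary.

For a given class, we compare the smallest worst-case mean squared error (MSE) under four restrictions.

| Risk | Procedures allowed |
|---|---|
| $R_{\rm seq}(n)$ | Any procedure with expected size at most $n$ throughout $\mathcal W$ |
| $R_{\rm fix}(n)$ | Any procedure that never exceeds $n$ labels |
| $R_r(n)$ | Any $r$-round procedure with expected size at most $n$ throughout $\mathcal W$ |
| $R_{\rm cps}(n)$ | One CPS sample of size at most $n$, with estimator (1) |

CPS is PS conditioned on its size. It can implement any inclusion probabilities $\pi$ with an integer sum (Chen et al., 1994). We pair it with a difference estimator whose thresholds $h_i\in[0,\infty]$ are fixed in advance:

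$$\hat T=\sum_{i\in S}\frac{w_i\,\mathbf 1\{|w_i|\le h_i\}}{\pi_i}.\tag{1}$$

**Definition 3 (Null Policy).** Let $S_0$ be the set that a procedure labels when $w=0$. Its null policy is $q_i=P(i\in S_0)$. We write $q(A)=\sum_{i\in A}q_i$.

**Remark 1 (Heredity Cannot Be Dropped).** Suppose that exactly half of the residuals equal an unknown $h\ne0$ and the rest vanish. Sampling until the first nonzero residual gives $T$ exactly, with at most two labels on average. Yet $R_{\rm fix}(N/2)=R_1(N/2)=\infty$, because some support is missed with positive probability and $h$ is unbounded.

## 4 The Case for Fixed Samples: Theoretical Results

Proofs are in Appendix A.

### 4.1 Fixing the Units

Define

$$\Phi(t)=\max_{0\le u\le1}\Big\{e^{2u}(1-u)^2+\frac{e^u}{2t}\Big\}.$$

Then $\Phi(1)\approx1.5695$. Also, $\Phi(t)\to1$ as $t\to\infty$, and $\Phi(t)\ge e/(2t)$.

**Theorem 1 (The Three-Halves Law).** *Fix $t>0$ and let $m=\lfloor tn^{3/2}\rfloor$. As $n\to\infty$:*

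*(a) If $t\ge1$, then uniformly over all $N$ and all symmetric hereditary classes,*

$$R_{\rm cps}(m)\le\big(\Phi(t)+o(1)\big)\,R_{\rm seq}(n).$$

*(b) There are score classes with $N,K\le n^3$ for which $R_{\rm fix}(n)\le1+o(1)$ and $R_1(m)\ge\Phi(t)-o(1)$.*

*(c) For any $r=o(\sqrt n)$, there are symmetric hereditary classes for which $R_{\rm fix}(n)\le1+o(1)$ and $R_r(m)\ge\Phi(t)-o(1)$.*

Thus, for $t\ge1$ and any $r=o(\sqrt n)$, the worst-case ratio $R_r(m)/R_{\rm seq}(n)$ converges to $\Phi(t)$, and one CPS sample already achieves this guarantee. With $o(n^{3/2})$ labels, the worst-case ratio is unbounded.

To see where the exponent comes from, normalize the sequential risk to one. A set with $q(A)\approx1$ is often missed, so it can carry only $O(1)$ error. Hence $|w_i|/q_i$ is essentially bounded. Even a procedure that knows where the errors lie cannot handle a diffuse error mass above $\sqrt n$. Together these facts give $\sum_iw_i^2/q_i\lesssim\sqrt n$, so oversampling the null policy by $\sqrt n$ brings its variance down to a constant.

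For binary labels, symmetry can be dropped at a constant cost.

**Corollary 1 (Binary Labels).** *If labels and predictions lie in $\{0,1\}$, then every hereditary class satisfies $R_{\rm cps}(\lfloor3n^{3/2}\rfloor)\le(6.28+o(1))R_{\rm seq}(n)$.*

### 4.2 Fixing the Size

Cutting off a procedure when its budget runs out can destroy its MSE, because the rare failures may be very costly. Repeating it until failure is negligible costs a logarithmic factor. Heredity permits a cheaper repair: after a failure, retry on a smaller random part of the population.

**Theorem 2 (A Hard Budget Costs a Constant).** *For every hereditary class and all positive integers $n$ and $B$,*

$$R_{\rm fix}(100n)\le250\,R_{\rm seq}(n),\qquad R_{\rm fix}\big((100+B)n\big)\le\Big(1+\frac{250}{B}\Big)R_{\rm seq}(n).$$

*The same bounds hold for residuals in any normed space, with squared-norm loss. The conversion uses only the given procedure and $n$.*

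For Z-estimation, take $w_i$ to be the function $\theta\mapsto g_\theta(x_i,y_i)-g_\theta(x_i,f(x_i))$, with the supremum norm. Theorem 2 then puts any uniformly accurate estimator of $G_N(\theta)=N^{-1}\sum_ig_\theta(x_i,y_i)$ under a hard budget. If $\|G_N(\theta)\|\ge\kappa\|\theta-\theta_N\|$ for the root $\theta_N$, the triangle inequality places any minimizer of $\|\hat G_N\|$ within $2\sup_\theta\|\hat G_N-G_N\|/\kappa$ of $\theta_N$.

The conversion may introduce bias, and this is unavoidable.

**Theorem 3 (Unbiasedness Can Require a Random Size).** *Let $\mathcal W$ be the smallest symmetric hereditary class containing the cyclic shifts of $(1,2^{-1/2},\dots,N^{-1/2})$. Some procedure is unbiased on all of $\mathbb R^N$, uses at most three labels on average, and has variance at most $12N$ on $\mathcal W$. Every procedure that is unbiased on $\mathcal W$ and never exceeds $m$ labels has worst-case variance at least*

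$$N\Big(\frac{\log N}{8e\,m^2}-1\Big).$$

### 4.3 Choosing the Weights

For a score class, the two obstacles behind Theorem 1 can be written explicitly. With both minima over vectors in $[0,1]^N$ whose sum is at most $n$, define

$$V_{\rm or}(n)=\max_k\min_\pi\sum_{i:u_i^k>0}(u_i^k)^2\Big(\frac1{\pi_i}-1\Big),\qquad \Delta(n)=\min_q\ \max_{k,\;A:\,q(A)\le1/2}\ \sum_{i\in A}u_i^k.$$

The first is the PS variance bound of an oracle who knows the correct score. The second is the error mass that can escape detection.

**Theorem 4 (Two CPS Samples).** *For every score class:*

*(a) If $n\ge4$, then $R_{\rm seq}(n)\ge\max\{(1-n^{-1/2})V_{\rm or}(n+20\sqrt n),\ \Delta(n)^2/2\}$.*

*(b) A pilot CPS sample of size at most $\lceil4n_1(1+\log K)\rceil$, followed by a CPS sample of size at most $n_2+2\lceil\sqrt{n_2}\rceil$, achieves MSE at most*

$$(1+o(1))V_{\rm or}(n_2)+10\,\Delta(n_1)^2,$$

*where the $o(1)$ depends only on $n_2\to\infty$.*

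So two rounds with $O(n\log(2K))$ labels come within a factor $21+o(1)$ of $R_{\rm seq}(n)$. When $K=1$, no pilot is needed and there is no bias. Then CPS with $n+O(\sqrt n)$ labels has MSE at most $(1+o(1))R_{\rm seq}(n)$.

### 4.4 Discussion

A practitioner who trusts one bound on the errors gains nothing to first order, in the minimax sense, from sequential labeling. One who hesitates among several should run a pilot.

Theorem 1(c) shows that the dependence on $K$ cannot be removed in general. Its classes are artificial, since they store information in the residual magnitudes, whereas part (b) uses score classes of polynomial size. All our guarantees concern worst-case MSE for a fixed predictor. We do not prove central limit theorems, and the constants in Theorem 2 are not optimized.

## 5 Conclusion

The two commitments made by CPS have very different prices. A fixed size costs a constant factor against every sequential procedure, provided that bias is allowed. A fixed set of units can cost a power $3/2$, and CPS attains the best possible worst-case guarantee at that budget. The best constants for a hard budget remain open, as does the trade-off with at least order $\sqrt n$ rounds.

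## Appendix A: Proofs

### A.1 Design Lemmas

We use two published facts about CPS. Write $v_i=\pi_i(1-\pi_i)$ and $d=\sum_iv_i$, and let $\pi_{ij}$ denote the joint inclusion probabilities.

- As $d\to\infty$, we have $\pi_i\pi_j-\pi_{ij}=(1+o(1))v_iv_j/d$, uniformly over designs and over $i\ne j$ (Hájek, 1964, Theorem 5.2).
- CPS is negatively associated, so $P(S\cap A=\emptyset)\le\prod_{i\in A}(1-\pi_i)$ (Brändén and Jonasson, 2012).

**Lemma 1 (From PS to CPS).** *Let $m,k$ be positive integers, and let $p\in[0,1]^N$ satisfy $\sum_ip_i\le m-2k$. There is a CPS design of size at most $m$ with $\pi\ge p$ such that, for all $a$,*

$$\operatorname{Var}\Big(\sum_{i\in S}\frac{a_i}{\pi_i}\Big)\le(1+o(1))\sum_{i:a_i\ne0}a_i^2\Big(\frac1{p_i}-1\Big),$$

*where the $o(1)$ depends only on $k\to\infty$.*

*Proof.* If $N\le m$, label everyone. Otherwise let $\pi_i=p_i+\beta(1-p_i)$, with $\beta$ chosen so that $\sum_i\pi_i=m-k$. Put $M=N-\sum_ip_i$. Then $\beta M\ge k$ and $(1-\beta)M\ge k$, so $d\ge\beta(1-\beta)M\ge k/2$.

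Let $z_i=a_i/\pi_i$. Since the size is fixed, the variance equals $\frac12\sum_{i\ne j}(\pi_i\pi_j-\pi_{ij})(z_i-z_j)^2$. By Hájek's theorem, this is at most $(1+o(1))\sum_iv_iz_i^2$. Now use $\pi\ge p$. ∎

**Lemma 2 (Sequential Information Bound).** *Let $a\in[0,\infty)^N$, and suppose that a procedure has MSE at most $V$ at every $(\pm a_1,\dots,\pm a_N)$. Let $\tau>0$, $\delta\in(0,1)$, and $|\tau_i-a_i|\le\tau$ for all $i$. For some distribution on the signs, with $P_i=P(i\in S)$,*

$$V\ge(1-\delta^2)\sum_i\big(2\tau_ia_i-a_i^2-\tau_i^2P_i\big)-\frac{10\tau^2}{\delta^2}.$$

*Proof.* Put $g_i=\tau_i-a_i$ and $\gamma=1-\delta^2$. Draw $\theta$ from the density $\nu(\theta)=\frac{15}{16}(1-\theta^2)^2$ on $[-1,1]$, whose Fisher information is $10$. Given $\theta$, draw independent signs $\varepsilon_i$ with means $\mu_i=\theta\delta g_i/\tau$. Run the procedure on $(\varepsilon_ia_i)_i$, and let $\mathcal E$ be its error.

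Let $I_i=\mathbf 1\{i\in S\}$ and $\xi_i=(\varepsilon_i-\mu_i)/(1-\mu_i^2)$. Given $\theta$, we have $\mathbb E\xi_i=0$, $\mathbb E\varepsilon_i\xi_i=1$, and $\mathbb E\xi_i^2\le1/\gamma$. Define

$$\Lambda=\frac\tau\delta\frac{\nu'(\theta)}{\nu(\theta)}+\sum_ig_i\xi_i,\qquad \varphi=\Lambda-\sum_i\tau_i(1-I_i)\xi_i.$$

The variable $\Lambda$ is $\tau/\delta$ times the $\theta$-derivative of the log joint density of $(\theta,\varepsilon)$. The error depends only on the signs and the seed, so integrating over $\theta$ gives $\mathbb E[\mathcal E\Lambda]=0$. When $I_i=0$, the output does not depend on $\varepsilon_i$, so $\mathbb E[\mathcal E(1-I_i)\xi_i]=-a_i(1-P_i)$. Hence

$$\mathbb E[\mathcal E\varphi]=\sum_i\tau_ia_i(1-P_i).$$

The coefficient of $\xi_i$ in $\varphi$ is $g_iI_i-a_i(1-I_i)$. Given $\theta$, the corresponding terms have mean zero, because $I_i$ does not depend on $\varepsilon_i$. They are also orthogonal. For $i\ne j$, the same reason gives $\mathbb E[\xi_i\xi_j\mid\theta]=\mathbb E[\xi_i\xi_jI_i\mid\theta]=0$. For $\mathbb E[\xi_i\xi_jI_iI_j\mid\theta]$, split according to which unit is labeled later. Each of the two events is independent of the later unit's sign, so this expectation also vanishes. Therefore

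$$\mathbb E\varphi^2\le\frac{10\tau^2}{\delta^2}+\frac1\gamma\sum_i\big(g_i^2P_i+a_i^2(1-P_i)\big).$$

Substituting both displays into $V\ge\mathbb E\mathcal E^2\ge2\gamma\mathbb E[\mathcal E\varphi]-\gamma^2\mathbb E\varphi^2$ gives the claim. ∎

**Lemma 3 (Missed Errors).** *Suppose that a procedure has MSE at most $V$ at $v$ and at $-v$. Then*

$$T(v)^2\,P(S_0\cap\operatorname{supp}v=\emptyset)\le V.$$

*Proof.* On this event, both runs return the null output $\hat T_0$. The average of $(\hat T_0-T(v))^2$ and $(\hat T_0+T(v))^2$ is at least $T(v)^2$. ∎

We also use a grouping observation. If $q_i\le1/4$ on $A$, then $A$ splits into at most $4q(A)+1$ groups, each of $q$-mass at most $1/2$. To see this, close each group as soon as its mass reaches $1/4$.

### A.2 Proof of Theorem 1(a)

Take any $V>R_{\rm seq}(n)$ and a procedure with expected size at most $n$ and MSE at most $V$. Rescale so that $V=1$. Its null policy satisfies $\sum_iq_i\le n$. Set

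$$L=\frac{m-2n}{n}=(t+o(1))\sqrt n,\qquad \Gamma=n^{1/8}.$$

Apply Lemma 1 with $p_i=\min(1,Lq_i)$ and $k=n$. In (1), take $h_i=\Gamma q_i$ if $q_i<1/L$, and $h_i=\infty$ otherwise.

Fix $w\in\mathcal W$. Among the units with $q_i<1/L$, let $H$ contain those with $|w_i|>\Gamma q_i$, and let $F$ contain those with $0<|w_i|\le\Gamma q_i$. With $b=\sum_{i\in H}|w_i|$,

$$\mathrm{MSE}\le b^2+(1+o(1))\sum_{i\in F}w_i^2\Big(\frac1{Lq_i}-1\Big).\tag{2}$$

All error terms below depend only on $n$ and $t$.

**Step 1: The Discarded Units.** We claim that $q(H)\le2/\Gamma$ for large $n$. Otherwise some $A\subseteq H$ has $2/\Gamma<q(A)\le2/\Gamma+1/L\le1/2$. Then $T(|w|_A)>2$, while $S_0$ misses $A$ with probability at least $1/2$. This contradicts Lemma 3. Applying Lemma 3 to $|w|_H$ now gives $b\le1+o(1)$.

**Step 2: The Remaining Ratios.** Order $F$ by decreasing $|w_i|/q_i$. Let $G$ be the shortest initial segment with $q(G)\ge\Gamma$, and let $c\le\Gamma$ be its smallest ratio. If there is no such segment, put $G=F$ and $c=0$. In either case, $q(G)\le\Gamma+1$, and the ratios on $F\setminus G$ are at most $c$. We show that

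$$b+c\lambda\le(1+o(1))e^{\lambda/2}\quad\text{uniformly for }0\le\lambda\le2.\tag{3}$$

For $c=0$, this follows from Step 1. Otherwise, put $\rho=\lambda/q(G)\le2/\Gamma$ and $y=b+c\lambda$. Form $v\in\mathcal W$ from $|w|$ by keeping all of $H$, keeping each unit of $G$ independently with probability $\rho$, and zeroing the rest.

Let $X=|S_0\cap G|$, and condition on a value of $S_0$ that misses $H$. Then $S_0$ misses $\operatorname{supp}v$ with probability $(1-\rho)^X$. Given that it does, $T(v)$ has mean at least

$$b+\rho c\,q(G\setminus S_0)\ge y-c\rho X/L.$$

Its second moment is therefore at least $y^2-2yc\rho X/L$. Average Lemma 3 over $v$, and use $2\rho X(1-\rho)^X\le1$, to obtain

$$1\ge y^2\big(\mathbb E(1-\rho)^X-q(H)\big)-yc/L.$$

Jensen's inequality gives $\mathbb E(1-\rho)^X\ge(1-\rho)^{q(G)}=e^{-\lambda}-o(1)$. Also, $yc/L=O(\Gamma^2/L)=o(1)$. This proves (3). In particular, $c\le e/2+o(1)$.

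**Step 3: The Variance.** The set $G$ contributes at most $\Gamma^2(\Gamma+1)/L=o(1)$ to the sum in (2).

For the other units, apply Lemma 2 with $\tau_i=\tau=n^{-1/2}$, $\delta^2=n^{-1/2}$, and $a_i=|w_i|\mathbf 1\{|w_i|<2\tau\}$. Since $\sum_iP_i\le n$,

$$\sum_i|w_i|(2\tau-|w_i|)_+\le2+o(1).$$

Because $t\ge1$, we have $c/L\le2\tau$ for large $n$. Thus, for $i\in F\setminus G$,

$$w_i^2\Big(\frac1{Lq_i}-1\Big)\le|w_i|\Big(\frac cL-|w_i|\Big)\le\frac{c}{2\tau L}\,|w_i|(2\tau-|w_i|)_+.$$

Summing shows that (2) is at most $b^2+c/t+o(1)$.

**Step 4: Optimization.** After dividing $b$ and $c$ by the factor $1+o(1)$ in (3), we may assume that $b+c\lambda\le e^{\lambda/2}$ on $[0,2]$. If $c\le1/2$, then $b^2+c/t\le1+1/(2t)\le\Phi(t)$. Otherwise $c=e^u/2$ for some $u\in(0,1]$. Taking $\lambda=2u$ gives $b\le e^u(1-u)$, so again $b^2+c/t\le\Phi(t)$. ∎

### A.3 Proof of Theorem 1(b)

Let $u$ attain $\Phi(t)$, and set $b=e^u(1-u)$ and $c=e^u/2$. Then $b^2+c/t=\Phi(t)$. The line $b+c\lambda$ is tangent to $e^{\lambda/2}$, so

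$$(b+c\lambda)^2e^{-\lambda}\le1\quad\text{for all }\lambda\ge0.\tag{4}$$

**The Class.** Fix a prime $D$ and $\eta\in(0,1/4)$. Let $\Omega$ be the smallest vector space over $\mathbb F_D$ with at least $n^2$ hyperplanes through the origin. Call these hyperplanes $H_1,\dots,H_Z$.

The population consists of $J=\lceil c\sqrt n\rceil$ blocks, each a copy of $\Omega$, and $Z$ special units. There is one score for each pair $(j,z)$. It equals $\sqrt n/|\Omega|$ on $\Omega\setminus H_z$ in block $j$, equals $b$ on special unit $z$, and vanishes elsewhere. Both $N$ and $K$ are $O_D(n^{5/2})$.

**One Round.** Consider a one-round procedure with expected size at most $m$. Some block $j$ receives at most $m/J$ labels on average. Some special unit $z$ is labeled with probability at most $m/Z=o(1)$.

Apply Lemma 2 with $a$ equal to the score $(j,z)$, with $\delta^2=n^{-1/2}$, and with $\tau=(1-1/D)J\sqrt n/m$. Take $\tau_i=\tau$ on the support in block $j$, and $\tau_i=a_i$ elsewhere. The worst-case MSE is at least

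$$2\tau(1-1/D)\sqrt n-\tau^2m/J+b^2-o(1)=(1-1/D)^2c/t+b^2-o(1).$$

**A Sequential Procedure.** The following procedure makes at most $n$ draws.

1. *Search.* Make up to $d=\lfloor(1-2\eta)n/J\rfloor$ sweeps, each drawing one uniform unit from every block. Stop after the first sweep that finds a nonzero residual. If none does, output zero.
2. *Identify.* Draw $\lfloor\eta n/2\rfloor$ uniform units from the block found. Cross off each $z$ for which a nonzero residual appears in $H_z$. If at most $\eta n/2$ candidates remain, label their special units.
3. *Estimate.* Spend the remaining $\ell\ge\eta n$ draws uniformly in that block. Output $|\Omega|$ times their mean, plus any special residual found.

Let $B$ be the support of $w$ in its block, with density $\rho$, and put $\lambda=\rho d$. The block total has magnitude at most $c'\lambda$, where $c'=\sqrt n/d\to c/(1-2\eta)$. The MSE is the sum of three contributions.

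*A failed search* contributes at most $(b+c'\lambda)^2e^{-\lambda}$. By (4), this is at most $(c'/c)^2$. It is $o(1)$ if $\rho>\eta^2$.

*The block estimate* is conditionally unbiased, with variance at most $n\rho/\ell$. If $\rho\le\eta^2$, this is at most $\eta$. Otherwise the search uses at most $\eta n$ draws with probability $1-o(1)$, and the contribution is at most $(1-2\eta)^{-1}+o(1)$.

*A failed identification* contributes $o(1)$. If $\rho\le n^{-2/3}$, this step is reached with probability at most $\rho d=o(1)$. Suppose instead that $\rho>n^{-2/3}$. The hyperplane indicators are pairwise independent under the uniform law $\mu$ on $\Omega$, so Bessel's inequality gives

$$\sum_z\big(\mu(B\cap H_z)-\rho/D\big)^2\le\rho/D.$$

Hence at most $4D/\rho=o(n)$ indices have $\mu(B\cap H_z)<\rho/(2D)$. All other indices are crossed off, except with probability at most $Z\exp(-\lfloor\eta n/2\rfloor\rho/(2D))=o(1)$. The true index is never crossed off.

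The MSE is therefore at most $(1-2\eta)^{-2}+\eta+o(1)$, uniformly over the class. Let $\eta\to0$ and $D\to\infty$ sufficiently slowly. ∎

### A.4 Proof of Theorem 1(c)

We keep $b$, $c$, and $\eta$, and construct a class in which identification takes more than $r$ rounds.

**The Class.** Take $n^5$ special units and $N_0$ ordinary units, where $N_0$ is chosen sufficiently large after $n$. Put $p_0=1/(c\sqrt n)$, $a=cn/N_0$, and $D=n^{16}$. A *configuration* consists of:

- a set $B$ of ordinary units, called members, and a special unit $z$;
- $D$ pointers from each member to members;
- keys $\kappa(y,x,\gamma)\in\mathbb Z_Q$, for all ordinary $x,y$ and all $\gamma\in\{1,\dots,D\}^r$.

Here $Q$ is large enough to encode $(B,z)$ as an element $\zeta\in\mathbb Z_Q$. Write $x\cdot\gamma$ for the member reached from $x$ by following the pointer sequence $\gamma$.

The *tag* of a member $x$ lists its pointers, its keys $\kappa(x,\cdot,\cdot)$, and the sums $\zeta+\kappa(x\cdot\gamma,x,\gamma)$ for all $\gamma$. Thus the tags of $x$ and $x\cdot\gamma$ together reveal $(B,z)$. Encode the finitely many tags as distinct numbers in $[(1-1/N_0)a,a]$. The residual vector equals the encoded tags on $B$, equals $b$ at $z$, and vanishes elsewhere.

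Let $e(X,Y)$ count the pointers from $X$ to $Y$. Call a configuration *good* if $p_0N_0/4\le|B|\le p_0N_0$ and

$$\big|e(X,Y)-D|X||Y|/|B|\big|\le n^{-8}D|B|\quad\text{for all }X,Y\subseteq B.\tag{5}$$

Let $\mathcal W$ be the symmetric hereditary closure of the good residual vectors.

**A Sequential Procedure.** Search with up to $d=\lfloor(1-2\eta)n\rfloor$ uniform ordinary units. From the first nonzero unit, try uniformly random pointers, moving whenever the target is nonzero. If $r$ moves occur within $\lfloor\eta n\rfloor-1$ draws, decode $(B,z)$, label $z$, and spend the remaining draws estimating the total on $B$ by uniform sampling. If either stage fails, output zero.

Let $B'\subseteq B$ be the ordinary support of $w$. Put $\rho=|B'|/|B|$ and $\lambda=d|B'|/N_0$. Since $a|B'|=(cn/d)\lambda$ and $a|B|\le\sqrt n$, the search and estimation bounds of Appendix A.3 apply unchanged. It remains to show that failed walks contribute $o(1)$.

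Choose $\rho_0$ with $(r+\log n)/n\ll\rho_0\ll n^{-1/2}$. If $\rho\le\rho_0$, then $T(w)=O(1)$ and the walk starts with probability $o(1)$.

Suppose that $\rho>\rho_0$. Let $Y_0$ contain the members with fewer than $\rho D/2$ pointers into $B'$. Obtain $Y_{j+1}$ from $Y_j$ by adding the members with more than $n^{-3}D$ pointers into $Y_j$. By (5), $|Y_0|\le2n^{-7}|B|$. While $|Y_j|\le n^{-3}|B|/2$, the same inequality shows that each step adds at most $2n^{-5}|B|$ members. By induction, $|Y_r|\le n^{-3}|B|/2$.

The walk starts uniformly in $B'$, and hence in $Y_r$ with probability at most $n^{-2}$. From outside $Y_j$, a draw enters $Y_{j-1}$ with probability at most $n^{-3}$, and enters $B'$ with probability at least $\rho/2$. The walk therefore fails with probability at most

$$2n^{-2}+P\big(\mathrm{Bin}(\lfloor\eta n\rfloor-1,\rho/2)<r\big)=o(1/n).$$

Since $T(w)^2=O(n)$, failed walks contribute $o(1)$.

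**Lower Bound.** Take an $r$-round procedure with expected size at most $m$. Clip its output at $\pm(\sqrt n+1)$. Stop it, with output zero, before any batch that would take it beyond $n^4$ labels. By Markov's inequality, these changes increase its MSE by $o(1)$.

Draw $p=p_0(1-2\eta+\eta\theta)$, with $\theta\sim\nu$ as in Lemma 2. Include each ordinary unit in $B$ independently with probability $p$. Choose the pointers, the keys, $z$, and a sign $\varepsilon$ for the special residual independently and uniformly.

By Hoeffding's inequality, (5) fails with probability at most $2\cdot4^{|B|}e^{-2|B|}$. So, as $N_0\to\infty$, the configuration is good with probability tending to one, and $T(w)-(cnp+b\varepsilon)\to0$ in probability.

Now generate the configuration as it is needed. Decide membership when a unit is first touched. Produce each pointer by drawing uniform ordinary units until a member appears. When a member is labeled, generate all pointers within $r$ steps of it, but show only its tag.

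Say that a *collision* occurs if a pointer draw repeats a touched unit, or if the procedure labels a drawn unit that no tag from an earlier round named. The expected number of draws is bounded independently of $N_0$. Until a collision, the unnamed draws are uniform among the units not yet labeled or named. Hence a collision has probability $O_n(1/N_0)$, uniformly over procedures.

Without a collision, the generated pointers form a forest. Each labeled member has depth at most $r-1$, since following a pointer takes a round. Thus $x\cdot\gamma$ is never labeled when $x$ is, and every revealed sum is masked by a key that appears nowhere else in the transcript.

Up to vanishing total variation, the procedure therefore faces the following experiment. Tags are independent and uniform. Named units are members. Every other labeled ordinary unit is a member independently with probability $p$. The outputs and sample sizes are bounded independently of $N_0$, so the MSE and expected size transfer with vanishing error.

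In this experiment, $P(z\in S)\le1/n$. Let $\varphi$ be the $p$-derivative of the log joint density of $p$ and the transcript, given $(z,\varepsilon)$. Its likelihood part is a martingale sum of Bernoulli scores, so

$$\mathbb E\varphi^2\le\frac{m+1}{(1-3\eta)p_0(1-p_0)}+\frac{10}{(\eta p_0)^2}.$$

Let $\mathcal E=\hat T-cnp-b\varepsilon$. Integration by parts gives $\mathbb E[\mathcal E\varphi]=cn$. The variable $\psi=\varepsilon\mathbf 1\{z\notin S\}$ is orthogonal to $\varphi$, and $\mathbb E[\mathcal E\psi]=-bP(z\notin S)$. Bessel's inequality gives

$$\mathbb E\mathcal E^2\ge\frac{(cn)^2}{\mathbb E\varphi^2}+b^2P(z\notin S)\ge(1-3\eta)\frac ct+b^2-o(1).$$

Let $\eta\to0$ sufficiently slowly. ∎

### A.5 Proof of Theorem 2

Let $\mathcal A$ have expected size at most $n$ and MSE at most $V$ on $\mathcal W$.

**The Conversion.** Give each unit an independent uniform mark $U_i\in[0,1)$. For an interval $I$, let $w^I\in\mathcal W$ keep only the residuals with marks in $I$. To simulate $\mathcal A$ on $w^I$, answer a request for unit $i$ by testing whether $U_i\in I$. If so, label $i$ unless it is already labeled. If not, answer zero at no cost.

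Let $E_i$ be the union of the intervals against which $i$ has been tested. The *charge* of unit $i$ is $1$ if it is labeled, and the length $|E_i|$ otherwise.

Start at position $x=0$ with stake $s=1$, and repeat the following trial.

1. Set $\rho=\min(s,1-x)$ and $I=[x,x+\rho)$. Run $\mathcal A$ on $w^I$ with a fresh seed.
2. If the total charge added during this trial exceeds $8\rho n$, abort immediately and halve $s$.
3. Otherwise, add the output to the estimate, advance $x$ by $\rho$, and double $s$.

Stop when $x=1$. If this has not happened after $40n$ trials, use a fallback: label the units with $q_i>1/4$ and output the sum of their residuals.

**Step 1: The Budget.** The potential $2s+3(1-x)$ starts at $5$. A failure decreases it by $s\ge\rho$, and a non-final success decreases it by $s=\rho$. Before a final success, it is at least $\rho$. Hence $\sum\rho\le5$.

A trial adds at most $8\rho n+1$ to the charge, so the trials label at most $80n$ units. The fallback labels at most $4n$ more.

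**Step 2: The Number of Trials.** Given the seeds and test results so far, the mark of an unlabeled unit is uniform on $[0,1)\setminus E_i$. A request labels it with probability at most $\rho/(1-|E_i|)$, which raises its charge by $1-|E_i|$. Otherwise its charge rises by at most $\rho$. So each request adds at most $2\rho$ in conditional expectation.

A complete run makes at most $n$ requests on average, even given all marks and earlier trials. By Markov's inequality, each trial succeeds with probability at least $3/4$, given the earlier seeds and test results.

Let $Y_j=1$ for a success and $Y_j=-1$ for a failure. The conditional mean of $3^{-Y_j/2}$ is at most $\sqrt3/2$. A success at stake $1$ is final, so being unfinished after $j$ trials implies $Y_1+\dots+Y_j\le0$. Therefore

$$P(\text{unfinished after }j\text{ trials})\le(3/4)^{j/2}.$$

**Step 3: The Error.** If $x$ reaches $1$, the successful intervals partition $[0,1)$, so the error is the sum of their errors. Given all marks and earlier trials, each complete run has MSE at most $V$. By Minkowski's inequality, this case contributes at most

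$$\sqrt V\sum_{j\ge0}(3/4)^{j/4}<14.5\sqrt V$$

to the root MSE.

For the fallback, suppose that $q(A)\le1/2$. With probability at least $1/2$, the outputs at $0$ and $w_A$ coincide. The triangle inequality then gives $\|T(w_A)\|\le2\sqrt{2V}$. By the grouping observation, the fallback error is at most $(4n+1)\,2\sqrt{2V}\le15n\sqrt V$. Its contribution to the root MSE is at most $15n(3/4)^{10n}\sqrt V<0.9\sqrt V$. The total MSE is below $250V$.

For the second inequality, first run $\mathcal A$ with a cap of $Bn$ labels. It fails to finish with probability at most $1/B$. In that case, run the conversion with fresh randomness. ∎

### A.6 Proof of Theorem 3

**Random Size.** Draw one uniform unit, and output zero if its residual vanishes. Otherwise its magnitude identifies the cyclic shift $u$. If no shift matches, choose one arbitrarily.

Next, draw uniform units with replacement until a nonzero residual appears, and let $G$ count these draws. Finally, draw $G$ independent units with probabilities $u_i/\|u\|_1$. Output the sum of $w_i\|u\|_1/u_i$ over these last draws.

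Let $p>0$ be the fraction of nonzero residuals; the case $p=0$ is immediate. For every $w$, the expected output is $p\cdot p^{-1}T(w)=T(w)$, and the expected size is at most $1+p\cdot2/p=3$.

On $\mathcal W$, we have $\|u\|_1\le2\sqrt N$ and $\|w\|_1\le2\sqrt{pN}$. Each summand has second moment at most $4N$, and $\mathbb EG^2\le2/p^2$. So the output has second moment at most

$$p\Big(\frac{4N}p+\frac2{p^2}\,4pN\Big)=12N.$$

**Fixed Size.** Let the worst-case variance be $V$, and fix a shift $u$. With a common seed, put $D_i=\hat T(u_{\{i\}})-\hat T(0)$. Then $\mathbb ED_i=u_i$, and $D_i=0$ unless $i\in S_0$. By Cauchy–Schwarz, $\mathbb ED_i^2\ge u_i^2/q_i$.

Form $v$ by keeping each entry of $u$ independently with probability $1/m$. Fix a seed with $i\in S_0$. With probability at least $m^{-1}(1-1/m)^{m-1}\ge1/(em)$, unit $i$ is kept and every other unit labeled in the run on $u_{\{i\}}$ is zeroed. The two runs then coincide. These events are disjoint over $i$, because $i$ is the only nonzero unit seen. Hence

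$$\frac1{em}\sum_i\frac{u_i^2}{q_i}\le\mathbb E\big(\hat T(v)-\hat T(0)\big)^2\le(2\sqrt V+2\sqrt N)^2\le8(V+N).$$

Average over the shifts, and use $\sum_i1/q_i\ge N^2/m$. The left side is then at least $N\log N/(em^2)$. ∎

### A.7 Proof of Theorem 4

**(a)** Lemma 3 gives $R_{\rm seq}(n)\ge\Delta(n)^2/2$.

For the other bound, fix a score $u$ and let $n'=n+20\sqrt n$. If $u$ has at most $n'$ nonzero entries, its oracle variance is zero. Otherwise choose $\tau$ so that $a_i=\min(u_i,\tau)$ satisfies $\sum_ia_i=\tau n'$. The policy $\pi_i=a_i/\tau$ has variance $\sum_ia_i(\tau-a_i)$. Lemma 2, with $\tau_i=\tau$ and $\delta^2=n^{-1/2}$, gives

$$R_{\rm seq}(n)\ge(1-n^{-1/2})\Big(\sum_ia_i(\tau-a_i)+20\sqrt n\,\tau^2\Big)-10\sqrt n\,\tau^2.$$

For $n\ge4$, the terms in $\tau^2$ have a nonnegative sum. Now maximize over the scores.

**(b)** Let $q$ attain $\Delta(n_1)$, and put $L=4(1+\log K)$. Draw the pilot with probabilities $\min(1,Lq_i)$, increased until their sum is an integer. Choose any score $\hat k$ consistent with the pilot labels.

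Apply Lemma 1 to the oracle policy for $u^{\hat k}$ at budget $n_2$. Estimate the total of the residuals clipped at $\pm u_i^{\hat k}$. The conditional variance is at most $(1+o(1))V_{\rm or}(n_2)$.

To bound the bias, let $A_k=\{i:|w_i|>u_i^k\}$. Score $k$ cannot survive the pilot if some unit of $A_k$ has $q_i\ge1/L$. Otherwise it survives with probability at most $e^{-Lq(A_k)}$. Hence, for $y\ge0$,

$$P\big(4q(A_{\hat k})>1+y\big)\le Ke^{-(1+\log K)(1+y)}\le e^{-y}.$$

By the grouping observation, the conditional bias is at most $(4q(A_{\hat k})+1)\Delta(n_1)$. Its second moment is at most $\Delta(n_1)^2\,\mathbb E(2+\mathrm{Exp}(1))^2=10\Delta(n_1)^2$. ∎

### A.8 Proof of Corollary 1

The prediction determines the sign of each nonzero residual. So any $v$ in the symmetric closure of $\mathcal W$ can be written as $v'-v''$, where $v'$ keeps the entries with that sign and $v''$ negates the others. By heredity, both lie in $\mathcal W$, and their $i$th entries are determined by $v_i$.

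Run a procedure with expected size $n$ and MSE $V$ on each, and subtract the outputs. This uses at most $2n$ labels on average and has MSE at most $4V$ on the symmetric closure. Now apply Theorem 1(a) with $t=1$, noting that $(2n)^{3/2}<3n^{3/2}$ and $4\Phi(1)<6.28$. ∎
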